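\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Stable Tangential Interpolation for Model Reduction of Linear Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs tangential interpolants of linear quantum stochastic systems, active or passive, that are both physically realizable and asymptotically stable. The interpolants keep the fields and the feedthrough matrix of the original system, and the rank condition of symplectic projection is not needed. Throughout, the interpolation conditions are closed under conjugation and the points avoid the eigenvalues of the original system. For left interpolation at distinct points $\sigma_i$ of the closed right half plane, the worst-case number of modes is shown to be exactly one more than the number of distinct values of $\sigma_i^2$. Thus $2r$ distinct imaginary points require at most $r+1$ modes. Two-sided Hermite interpolation at $h$ distinct points of the open right half plane is achieved with $2h+2$ modes when there are at least two input fields. If the original system is stable, any $k$ one-sided conditions, with arbitrary locations and multiplicities, are met with at most $167(k+1)$ modes.
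\end{abstract}

\section{Introduction}

Networks of optical cavities, parametric amplifiers and mechanical resonators are commonly described by linear quantum stochastic differential equations. The coefficient matrices of these equations obey algebraic constraints, the \emph{physical realizability} conditions \cite{JNP}. Each oscillator, or mode, of a quantum filter or controller has to be built in hardware. It is therefore useful to replace a system by one with fewer modes and the same response at selected frequencies. The replacement has to be physically realizable. It should also be asymptotically stable, since otherwise it need not settle to the response that was matched.

Quasi-balanced truncation \cite{Nurdin} reduces systems whose Gramians satisfy a commutation condition. For general systems, Techakesari and Nurdin \cite[Theorems 3 and 6]{TN} showed that a symplectic projection meets $2r$ left, or $2r$ right, tangential conditions with a physically realizable model of $r$ modes. Their result assumes that a certain skew-symmetric matrix is non-singular, and their stability result \cite[Lemma 12]{TN} concerns completely passive systems only. Borz\`i and Zhang \cite{BZ} recently placed this projection inside an iteration that updates the interpolation points. Wu, Xue, Zhang and Petersen \cite{WXZP} treat stability as a constraint in a non-convex $\mathcal H_2$ optimization, without prescribed interpolation conditions. For classical systems, a free gain in the family of interpolants can be used to place the poles \cite{Astolfi}. In the quantum projection, physical realizability fixes this gain. To our knowledge, no earlier result guarantees interpolation, physical realizability and stability together for active systems.

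This paper provides such guarantees and quantifies their cost. All conditions are closed under conjugation, all points avoid the eigenvalues of the original system, and all models keep its fields and feedthrough matrix.
\begin{itemize}
\item For $k$ left conditions at distinct points $\sigma_i$ of the closed right half plane, $\kappa+1$ modes always suffice and are sometimes necessary, where $\kappa$ is the number of distinct values of $\sigma_i^2$ (Theorem \ref{thm:sharp}). For $2r$ imaginary points, this is one mode more than in \cite{TN}. For $2r$ points of the open half plane it is $2r+1$.
\item Two-sided and derivative conditions can be met with about one mode per condition, provided that the number of directions at each point is small compared with the number of conditions and is suitably bounded by the number of fields (Theorem \ref{thm:data} and Corollary \ref{cor:hermite}).
\item If the original system is stable, any $k$ left, or right, conditions can be met with $O(k)$ modes, with an absolute constant (Theorem \ref{thm:general}). For stable systems, this covers every choice of points and directions allowed in \cite{TN}.
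\end{itemize}
Our models are built from the interpolation data and need not be projections of the original system. The constructions use high gains and narrow resonances, and no error bound away from the interpolation points is claimed.

Section \ref{sec:prelim} introduces the systems. Section \ref{sec:main} gives the basic construction, the exact worst-case order and an example. Section \ref{sec:general} treats arbitrary points and multiplicities, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\imath=\sqrt{-1}$ and use $^\top$, $^\#$ and $^\dagger$ for the transpose, the entrywise conjugate and the conjugate transpose. The standard basis vectors are $e_j$. For a matrix function $G$, let $G^\sim(s)=G(-s)^\top$. A matrix or polynomial is Hurwitz if its eigenvalues or roots lie in the open left half plane. We set
\[
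\mathbb J_n=I_n\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad J=\begin{bmatrix}0&I_m\\-I_m&0\end{bmatrix},
\]
and call $T$ symplectic if $TJT^\top=J$. On complex rows of length $2m$ we use the Hermitian form $[x,y]=\imath xJy^\dagger$.

\subsection{Linear quantum stochastic systems and their normalized form}

A system with $n$ modes, $m$ input fields and $\ell\le m$ output fields has the quadrature form
\[
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw,
\]
where the matrices are real and $x,w,y$ have $2n,2m,2\ell$ components. We list the position quadratures of $w$ before its momentum quadratures. Physical realizability then means \cite{JNP,TN}
\begin{equation}\label{eq:pr}
A\mathbb J_n+\mathbb J_nA^\top+BJB^\top=0,\quad \mathbb J_nC^\top+BJD^\top=0,\quad DJD^\top=\mathbb J_\ell .
\end{equation}
The transfer function is $\Xi(s)=D+C(sI-A)^{-1}B$, and the system is \emph{stable} if $A$ is Hurwitz. A \emph{model} is a physically realizable system with the same $m$, $\ell$ and $D$.

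By \eqref{eq:pr}, $C=DC_0$ with $C_0=-JB^\top\mathbb J_n^{-1}$. From now on we write $C$ for $C_0$. Then $\Xi=D\Phi$, where $\Phi(s)=I+C(sI-A)^{-1}B$ and
\begin{equation}\label{eq:norm}
A\Omega+\Omega A^\top+BJB^\top=0,\qquad C\Omega=-JB^\top
\end{equation}
with $\Omega=\mathbb J_n$. We call $(A,B,C,\Omega)$ a \emph{normalized system} if \eqref{eq:norm} holds with any real non-singular skew-symmetric $\Omega$, and we refer to it by its transfer function. A change of state coordinates turns $\Omega$ into $\mathbb J_n$. Hence every normalized system $\Phi_r$ yields a model $\Xi_r=D\Phi_r$ with the same number of modes.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(i)] A normalized system satisfies $\Phi J\Phi^\sim=J$, $A-BC=-\Omega A^\top\Omega^{-1}$ and $\det\Phi=q^\sim/q$, where $q(s)=\det(sI-A)$.
\item[(ii)] A real rational $\Phi$ with $\Phi(\infty)=I$ and $\Phi J\Phi^\sim=J$ has a minimal realization that is normalized. If $\Phi$ has no pole in the closed right half plane, this realization is stable and has $\frac12\deg\det\Phi$ modes.
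\item[(iii)] If $\Phi$ is normalized, then so are $\Phi^\top$ and $T^{-1}\Phi T$ for real symplectic $T$, with the same eigenvalues.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertions of (i) and (ii) are the case $D=I$ of \cite[Theorem 1]{SP}. The rest of (i) follows from \eqref{eq:norm} and $\det\Phi=\det(sI-A+BC)/q$. The rest of (ii) follows because a Hurwitz $q$ is coprime to $q^\sim$. For (iii), use $(A^\top,C^\top,B^\top,-\Omega^{-1})$ and $(A,BT,T^{-1}C,\Omega)$.
\end{proof}

\section{Stable Tangential Interpolation for Model Reduction}\label{sec:main}

Given points $\sigma_i\notin\spec A$ and non-zero directions $\mu_i\in\mathbb C^{2\ell}$ or $\nu_i\in\mathbb C^{2m}$, the left and right interpolation conditions are
\begin{align}
\mu_i^\dagger\Xi_r(\sigma_i)&=\mu_i^\dagger\Xi(\sigma_i),\label{eq:left}\\
\Xi_r(\sigma_i)\nu_i&=\Xi(\sigma_i)\nu_i.\label{eq:right}
\end{align}
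As in \cite{TN}, the points and their directions are always real or occur in conjugate pairs. Condition \eqref{eq:left} is a left condition on $\Phi$ along the non-zero row $v_i=\mu_i^\dagger D$. Condition \eqref{eq:right} follows from a left condition on $\Phi^\top$ along $\nu_i^\top$. By Lemma \ref{lem:facts}(iii), our existence results for left conditions therefore hold for right conditions as well.

\subsection{Interpolation Data}

We describe interpolation by Sylvester equations and a coupling matrix, as is standard for classical systems \cite{BGR,GVV}. A \emph{data set} of size $k$ consists of real matrices $S\in\mathbb R^{k\times k}$, $L,R\in\mathbb R^{k\times2m}$ and $\Theta=-\Theta^\top$ such that
\begin{equation}\label{eq:lyap}
S\Theta+\Theta S^\top=LJL^\top-RJR^\top .
\end{equation}
A normalized system \emph{matches} $(S,L,R,\Theta)$ if, for some real $X$,
\begin{equation}\label{eq:match}
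SX-XA=LC,\qquad XB=R-L,\qquad X\Omega X^\top=\Theta .
\end{equation}
Equations \eqref{eq:match} and \eqref{eq:norm} imply \eqref{eq:lyap}. With $Y=\Omega X^\top$, Lemma \ref{lem:facts}(i) shows that the first two equations in \eqref{eq:match} are equivalent to
\begin{equation}\label{eq:dual}
AY+YS^\top=-BJR^\top,\qquad CY=J(L-R)^\top .
\end{equation}

Let $G$ be analytic near $\spec S$ and compatible with conjugation. Define $L\bullet G=\sum_jS^jLG_j$, where $\sum_jG_js^j$ is any real polynomial congruent to $G$ modulo $\det(sI-S)$. This is well defined by the Cayley--Hamilton theorem, and $L\bullet(GH)=(L\bullet G)\bullet H$. If $\spec S\cap\spec A=\emptyset$, the first equation in \eqref{eq:match} has the unique solution $X=L\bullet C(sI-A)^{-1}$, and the second reads
\[
R=L\bullet\Phi .
\]
When $S=\diag(\sigma_i)$ and $L$ has rows $v_i$, the rows of $L\bullet\Phi$ are $v_i\Phi(\sigma_i)$. Jordan blocks in $S$ give conditions on derivatives. Complex data that are closed under conjugation are identified with a real form $(PSP^{-1},PL,PR,P\Theta P^\top)$.

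\begin{lemma}\label{lem:cascade}
A cascade $\Phi_1\Phi_2$ of normalized systems is normalized, and its eigenvalues are those of the two factors. If $\Phi_1$ matches $(S,L,K,\Theta_1)$ and $\Phi_2$ matches $(S,K,R,\Theta_2)$, then the cascade matches $(S,L,R,\Theta_1+\Theta_2)$.
\end{lemma}
\begin{proof}
Substitute
\[
A=\begin{bmatrix}A_1&B_1C_2\\0&A_2\end{bmatrix},\quad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad C=[C_1\ \ C_2],\quad \Omega=\diag(\Omega_1,\Omega_2),\quad X=[X_1\ \ X_2]
\]
into \eqref{eq:norm} and \eqref{eq:match}.
\end{proof}

\begin{lemma}\label{lem:open}
Let $(S,L,R,\Theta)$ be a data set of size $k$.
\begin{enumerate}
\item[(i)] Suppose that a normalized system matches it with $X$ of full row rank. Then all nearby data sets with the same $S$ are matched by normalized systems of the same order. These depend continuously on the data and equal the given system at $(L,R,\Theta)$.
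\item[(ii)] Suppose that $\Theta=0$ and $LJ(R-L)^\top=0$. For every $F\in\mathbb R^{2m\times k}$, there is a matching system with $k$ modes and $X$ of full row rank whose eigenvalues are those of $S+LF$ and $-(S+RF)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose state coordinates in which $X=[I_k\ \ 0]$. The last two equations in \eqref{eq:match} say that
\[
\Omega=\begin{bmatrix}\Theta&\Omega_1\\-\Omega_1^\top&\Omega_2\end{bmatrix},\qquad B=\begin{bmatrix}R-L\\F^\top J\end{bmatrix}
\]
for some $\Omega_1,\Omega_2,F$. With $C=-JB^\top\Omega^{-1}$, the remaining conditions are $XA\Omega=SX\Omega+LJB^\top$ and $A\Omega-(A\Omega)^\top=-BJB^\top$. By \eqref{eq:lyap}, they hold exactly when
\begin{equation}\label{eq:family}
A\Omega=\begin{bmatrix}S\Theta+LJ(R-L)^\top&S\Omega_1+LF\\(S\Omega_1+RF)^\top&H-\frac12F^\top JF\end{bmatrix},\qquad H=H^\top .
\end{equation}
For (i), keep $\Omega_1,\Omega_2,F,H$ fixed and vary the data. The matrix $\Omega$ stays non-singular. For (ii), take $\Omega_1=I_k$ and $\Omega_2=H=0$, which gives
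\begin{equation}\label{eq:triangular}
A=\begin{bmatrix}S+LF&0\\-\frac12F^\top JF&-(S+RF)^\top\end{bmatrix},\qquad C=\begin{bmatrix}-F&J(R-L)^\top\end{bmatrix}.
\end{equation}
The eigenvalues are read off from the diagonal blocks.
\end{proof}

The projection of \cite{TN} is the case of \eqref{eq:family} in which the second block row and column are absent. This explains why it needs $\Theta$ to be non-singular and leaves no freedom in the poles. We also need a suitable choice of field quadratures.

\begin{lemma}\label{lem:generic}
Let finitely many matrices $M_i\in\mathbb C^{j_i\times2m}$ of rank $j_i\le m$ be given. For each $i$, fix $j_i$ column indices, all in $\{1,\dots,m\}$ or all in $\{m+1,\dots,2m\}$. Then there is a real symplectic $T$ such that, for every $i$, the selected columns of $M_iT$ are independent.
\end{lemma}
\begin{proof}
The complex symplectic group is an irreducible variety in which the real group is Zariski dense. It thus suffices to treat one matrix $M$ and to allow complex $T$. Take an $m$-dimensional subspace of $\ker M$. For some $a$ and some symplectic basis $x_i,y_i$, it is spanned by $x_i,y_i$ $(i\le a)$ and $x_i$ $(i>2a)$. The vectors $x_i+x_{a+i}$, $y_i-y_{a+i}$ $(i\le a)$ and $y_i$ $(i>2a)$ span a Lagrangian complement, on which $M$ is surjective. Any ordered basis of a Lagrangian subspace can serve as the first or the last $m$ columns of a symplectic matrix.
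\end{proof}

\subsection{Proposed Stable and Physically Realizable Interpolant}

The idea is to put amplifiers at the two ends of a cascade. They act on different fields. As their gain grows, the data left for the middle stage approach those of Lemma \ref{lem:open}(ii), with two stabilization problems that can be solved independently.

Let $g_+$ and $g_-$ be the largest geometric multiplicities of eigenvalues of $S$ in the closed right and the closed left half plane, respectively. The value is zero if there is no such eigenvalue.

\begin{theorem}\label{thm:data}
Let $(S,L,R,\Theta)$ be a data set of size $k$ such that $(S,L)$ and $(-S,R)$ are stabilizable and $g_++g_-\le m$. Then it is matched by a stable normalized system with $k+g_++g_-$ modes.
\end{theorem}
\begin{proof}
Let $P_+$ and $P_-$ be the projections of $\mathbb R^{2m}$ onto the first $g_+$ and the next $g_-$ coordinates. A system $\Phi$ matches the data if and only if $T^{-1}\Phi T$ matches $(S,LT,RT,\Theta)$. By Lemma \ref{lem:generic} and the eigenvector test for stabilizability, we may therefore assume that $(S,LP_+)$ and $(-S,RP_-)$ are stabilizable.

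For $\alpha,\beta>0$, let $\Gamma_j(\alpha,\beta)$ be the stable one-mode normalized system
\[
A=-\diag(\alpha,\beta),\quad C=[e_j\ \ e_{m+j}],\quad B=-(\alpha+\beta)C^\top,\quad\Omega=(\alpha+\beta)\mathbb J_1 .
\]
Its transfer function is diagonal, with $\frac{s-\beta}{s+\alpha}$ in position $j$, $\frac{s-\alpha}{s+\beta}$ in position $m+j$, and ones elsewhere. Fix $a>0$ with $\pm a\notin\spec S$. For large $\lambda$, put
\[
\Phi_1=\prod_{j\le g_+}\Gamma_j(a,\lambda),\quad \Phi_3=\prod_{g_+<j\le g_++g_-}\Gamma_j(\lambda,a),\quad K=L\bullet\Phi_1,\quad K'=R\bullet\Phi_3^{-1}.
\]
Then $\Phi_1$ matches some $(S,L,K,\Theta_1)$ and $\Phi_3$ matches some $(S,K',R,\Theta_3)$. Each factor contributes $(a+\lambda)(xy^\top-yx^\top)$ to $\Theta_1$ or $\Theta_3$, where
\begin{align*}
x&=(S+aI)^{-1}Le_j,& y&=(S+\lambda I)^{-1}Le_{m+j}&&\text{for }\Phi_1,\\
x&=(S-aI)^{-1}Re_j,& y&=(S-\lambda I)^{-1}Re_{m+j}&&\text{for }\Phi_3.
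\end{align*}
Hence $\Theta_1$ and $\Theta_3$ stay bounded as $\lambda\to\infty$.

Let $\Theta_2=\Theta-\Theta_1-\Theta_3$. Subtracting the equations \eqref{eq:lyap} shows that $(S,K,K',\Theta_2)$ is a data set. By rescaling $X$, it is matched by the same systems as $(S,K/\lambda,K'/\lambda,\Theta_2/\lambda^2)$. The latter tends to $(S,K_\infty,K'_\infty,0)$, where
\[
K_\infty=-(S+aI)^{-1}LP_+,\qquad K'_\infty=(S-aI)^{-1}RP_- .
\]
Both matrices vanish in their last $m$ columns, so Lemma \ref{lem:open}(ii) applies. The pairs $(S,K_\infty)$ and $(-S,K'_\infty)$ are stabilizable, and $K_\infty F$ and $K'_\infty F$ involve disjoint sets of rows of $F$. Choose $F$ so that both $S+K_\infty F$ and $-(S+K'_\infty F)$ are Hurwitz. By Lemma \ref{lem:open}(i), for large $\lambda$ a stable system $\Phi_2$ with $k$ modes matches $(S,K,K',\Theta_2)$. By Lemma \ref{lem:cascade}, $\Phi_1\Phi_2\Phi_3$ is the required system.
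\end{proof}

Neither the rank of $\Theta$ nor the stability of the original system plays a role here. In the projection of \cite{TN}, left and right conditions cannot be chosen independently. The theorem allows both to be imposed, along with the derivative conditions familiar from $\mathcal H_2$ model reduction.

\begin{corollary}\label{cor:hermite}
Consider a physically realizable system with $m\ge2$. Let $\sigma_1,\dots,\sigma_h\notin\spec A$ be distinct points of the open right half plane, with non-zero directions $\mu_i$ and $\nu_i$, all closed under conjugation. Then a stable model with $2h+2$ modes satisfies \eqref{eq:left}, \eqref{eq:right} and $\mu_i^\dagger\Xi_r'(\sigma_i)\nu_i=\mu_i^\dagger\Xi'(\sigma_i)\nu_i$ for all $i$.
\end{corollary}
\begin{proof}
Take $S=\diag(\sigma_1,\dots,\sigma_h,-\sigma_1,\dots,-\sigma_h)$ and define the rows of $L$ and $R$ by
\[
L_i=\mu_i^\dagger D,\quad R_i=L_i\Phi(\sigma_i),\quad JR_{h+i}^\top=\nu_i,\quad JL_{h+i}^\top=\Phi(\sigma_i)\nu_i .
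\]
Consider any normalized system with no eigenvalue among the $\sigma_i$. The Sylvester equations in \eqref{eq:match} and \eqref{eq:dual} force row $i$ of $X$ to be $L_iC(\sigma_iI-A)^{-1}$ and column $h+i$ of $Y$ to be $(\sigma_iI-A)^{-1}B\nu_i$. The equations for $XB$ and $CY$ then say that the system has the prescribed left and right values. The $(i,h+i)$ entry of $\Theta=XY$ is minus its bitangential derivative at $\sigma_i$. Thus the original system defines a data set, and every stable matching system has the stated properties. Apply Theorem \ref{thm:data} with $g_+=g_-=1$.
\end{proof}

\subsection{The exact number of modes for distinct points}

A pair of imaginary points can be handled by a single narrow resonance. This leads to a sharp result.

\begin{theorem}\label{thm:sharp}
Let $\sigma_1,\dots,\sigma_k$, $k\ge1$, be distinct points of the closed right half plane, closed under conjugation. Let $\kappa$ be the number of distinct values of $\sigma_i^2$.
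\begin{enumerate}
\item[(i)] For every physically realizable system with $\sigma_i\notin\spec A$ and all non-zero directions compatible with conjugation, there is a stable model with $\kappa+1$ modes that satisfies \eqref{eq:left}. The same holds for \eqref{eq:right}.
\item[(ii)] For every $m\ge\ell\ge1$ and every $D$ as in \eqref{eq:pr}, there are stable systems with arbitrarily many modes, and directions $\mu_i$, such that every stable model satisfying \eqref{eq:left} has at least $\kappa+1$ modes.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix non-zero rows $v_i$. Call a family of rows $\eta=(\eta_i)$ \emph{admissible} if it is compatible with conjugation and if, at each imaginary point, $\eta_i\ne0$ and $[\eta_i,\eta_i]=[v_i,v_i]$. The values $v_i\Phi(\sigma_i)$ of a normalized system are admissible, because $\Phi(\imath\omega)J\Phi(\imath\omega)^\dagger=J$. We show that every admissible $\eta$ is attained by a stable normalized system with $\kappa+1$ modes.

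\emph{Step 1: the open half plane.} By Lemma \ref{lem:generic}, we may assume that $v_ie_1\ne0$ for all $i$ and that $\eta_ie_{m+1}\neq0$ at the imaginary points. Let $(S,L,R,\Theta)$ be the data of the $k_+$ points in the open half plane. Here $\Theta$ is uniquely determined by \eqref{eq:lyap}. Construct $\Phi_1=\Gamma_1(a,\lambda)$ and $\Phi_2$ as in the proof of Theorem \ref{thm:data}, choosing $F=e_1f^\top$ so that $S+K_\infty F$ has characteristic polynomial $(s+1)^{k_+}$. If $k_+=0$, keep $\Phi_1$ and put $\Phi_2=I$.

Write $K_\infty=be_1^\top$ and note that $K'_\infty=0$. By \eqref{eq:triangular}, as $\lambda\to\infty$ the system $\Phi_2$ tends to a stable system whose first row is
\[
\big(1+f^\top(sI-S-bf^\top)^{-1}b\big)e_1^\top=\frac{\det(sI-S)}{(s+1)^{k_+}}\,e_1^\top .
\]
Also $\Phi_1/\lambda\to-e_1e_1^\top/(s+a)$. At an imaginary point $\sigma_i=\imath\omega_i$, the row $x_i=v_i\Phi_1(\sigma_i)\Phi_2(\sigma_i)$ therefore satisfies
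\[
[x_i,\eta_i]/\lambda\to c_i/(a+\imath\omega_i),
\]
where $c_i\ne0$ does not depend on $a$. If $\omega_i\ne0$, this limit has zero real part for at most one $a$. Moreover $[x_i,x_i]=[\eta_i,\eta_i]$, so $u_i=\eta_i-x_i$ satisfies $[u_i,u_i]=2[\eta_i,\eta_i]-2\Re[x_i,\eta_i]$. We can thus fix $a$, and then $\lambda$, so that $\Phi_2$ is stable and
\begin{equation}\label{eq:nondeg}
[u_i,u_i]\ne0\ \text{ if }\omega_i\neq0,\qquad [x_i,\eta_i]\ne0\ \text{ if }\omega_i=0 .
\end{equation}

\emph{Step 2: one resonator for each $\omega_i\ge0$.} Let $B$ be a real $2\times2m$ matrix with $BJB^\top\ne0$, and let $A$ be a real Hurwitz $2\times2$ matrix. Taking $\Omega=-BJB^\top/\tr A$ gives the stable one-mode normalized system
\[
\Psi(s)=I+(\tr A)\,JB^\top(BJB^\top)^{-1}(sI-A)^{-1}B .
\]
If $\omega_i=0$, let $B$ have the rows $x_i,\eta_i$ and let $A=\epsilon\left[\begin{smallmatrix}0&-1\\1&-1\end{smallmatrix}\right]$ with $\epsilon>0$. The resulting system satisfies $x_i\Psi_i(0)=\eta_i$.

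If $\omega_i>0$, put $\zeta=[x_i,u_i]/[u_i,u_i]$. From $[x_i+u_i,x_i+u_i]=[x_i,x_i]$ we get $\Re\zeta=-\frac12$. Take the real form of the system in which $B$ has the rows $u_i,u_i^\#$ and $A=\diag(\rho,\rho^\#)$, where $\rho=\imath\omega_i+\epsilon\zeta$. Then $\tr A=-\epsilon$. Since $[u_i^\#,u_i]=0$, the first entry of $x_iJB^\top(BJB^\top)^{-1}$ is $\zeta$. Consequently
\[
x_i\Psi_i(\imath\omega_i)=x_i-\frac{\epsilon\zeta}{\imath\omega_i-\rho}\,u_i+O(\epsilon)=\eta_i+O(\epsilon).
\]
In both cases $\Psi_i(s)\to I$ as $\epsilon\to0$ for $s\neq\pm\imath\omega_i$. The stable cascade $\Phi_1\Phi_2\prod_i\Psi_i$ has $1+k_++(\kappa-k_+)$ modes, and its values tend to $\eta$.

\emph{Step 3: exact interpolation.} The admissible families form a real manifold, since a level set of a non-degenerate Hermitian form is smooth away from the origin. Keep the field coordinates, $a$, $f$ and $\lambda$ fixed, and repeat the construction for every $\eta'$ in a small closed coordinate ball centred at $\eta$. Stability and \eqref{eq:nondeg} persist. The values $\mathcal F_\epsilon(\eta')$ of the resulting cascade are admissible and continuous in $\eta'$, and they tend to $\eta'$ uniformly as $\epsilon\to0$. In coordinates in which $\eta=0$, the map $\eta'\mapsto\eta'-\mathcal F_\epsilon(\eta')$ sends the ball into itself for small $\epsilon$. At a fixed point, which exists by Brouwer's theorem, $\mathcal F_\epsilon(\eta')=\eta$.

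\medskip
(ii) Take $\mu_i=e_1$, $v=e_1^\top D$ and $\eta_i=2v$. These values are admissible because $[v,v]=0$, so a stable system attains them by the proof of (i). Suppose that a stable normalized system with $r\le\kappa$ modes attains them. It matches a data set with $L=bv$ and $R=2L$, where $(S,b)$ is controllable.

Since $XB=L$ and $SX=X(A+BC)$, the range of $X$ contains $b$ and is $S$-invariant. So $X$ has rank $k$, and $Y=\Omega X^\top$ is injective. In coordinates in which $S$ is diagonal, \eqref{eq:lyap} reads $(\sigma_i+\sigma_j)\Theta_{ij}=0$. As $\Theta_{ii}=0$, only the $2(k-\kappa)$ non-zero imaginary points can give non-zero rows of $\Theta=XY$. Thus
\[
\dim(\ker X\cap\range Y)=k-\rank\Theta\ge2\kappa-k\ge2r-k=\dim\ker X,
\]
and $\ker X\subseteq\range Y$. By \eqref{eq:dual}, $LCY=-LJL^\top=0$. Hence $LC=NX$ for some real $N$, and
\[
XA=(S-N)X,\qquad X(A-BC)=(S-2N)X .
\]
By stability and Lemma \ref{lem:facts}(i), $S-N$ and $-(S-2N)$ are Hurwitz. Taking traces gives $\tr N>\tr S>2\tr N$, which is impossible because $\tr S\ge0$.

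Finally, impose the value $2v$ at additional positive points. By what has been proved, stable systems with these values exist, and their number of modes grows without bound.
\end{proof}

\begin{remark}
For $2r$ distinct imaginary points in conjugate pairs, the theorem gives $r+1$ modes. If $[\eta_i-v_i,\eta_i-v_i]\ne0$ for all $i$, Step 1 can be skipped. A stable model with $r$ modes, the order used in \cite{TN}, then exists.
\end{remark}

\subsection{Illustrative example}

The data in Theorem \ref{thm:sharp}(ii) are special. The next example shows that stability also doubles the order on an open set of systems that satisfy the hypotheses of \cite[Theorem 3]{TN}.

\begin{example}\normalfont
Let $m=\ell=1$, $D=I$ and $\mu_i=e_1$. Let $k$ be even, $n>k$ and $0<\sigma_1<\dots<\sigma_k$. Consider the cascade of $n$ optical cavities
\[
\Phi(s)=\prod_{j=1}^n\frac{s-\gamma_j}{s+\gamma_j}\,I_2,\qquad \sigma_1<\gamma_1<\sigma_2<\dots<\sigma_k<\gamma_k,
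\]
with $0<\gamma_j<\sigma_1$ for $j>k$. The entry $\Phi_{11}$ alternates in sign at $\sigma_1,\dots,\sigma_k,\infty$. All nearby physically realizable systems are stable and have the same signs.

Take a stable interpolant $\Phi_r$ of such a system, with $r$ modes and characteristic polynomial $q_r$. For $2\times2$ matrices, $\Phi_rJ\Phi_r^\top=(\det\Phi_r)J$. Together with Lemma \ref{lem:facts}(i), this gives $q_r(s)\Phi_r(s)=q_r(-s)\Phi_r(-s)$. So $q_r(\Phi_r)_{11}$ is an even polynomial of degree $2r$, and it has at most $r$ positive roots. Since $q_r>0$ on $(0,\infty)$, the sign changes force $r\ge k$.

The rank condition of \cite{TN} is $\det\Theta\ne0$. Physically realizable systems are parametrized freely by $B$ and the symmetric part of $A\mathbb J_n$, and $\det\Theta$ is rational in these parameters. To see that it is not identically zero, prescribe the values $e_1^\top$ at half of the points and $e_2^\top$ at the others. By \eqref{eq:lyap}, $\Theta$ is then block anti-diagonal with non-singular Cauchy blocks. Theorem \ref{thm:data} realizes these data with $k+1$ modes, and uncoupled modes can be added.

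Thus the projection of \cite{TN} is defined on an open dense subset of our neighbourhood. It has $k/2$ modes, whereas no stable model with fewer than $k$ modes interpolates.
\end{example}

\section{Model Reduction for Stable Systems with Arbitrary Interpolation Data}\label{sec:general}

We now allow any points and any number of directions at each point. Some assumption on the original system is then necessary. Indeed, $2m$ independent directions at a point $\sigma$ of the open right half plane determine $\det\Phi(\sigma)$. A stable system has $|\det\Phi(\sigma)|\le1$ by Lemma \ref{lem:facts}(i), and the normalized system $\frac{s+1}{s-1}I$ violates this. We show that stability of the original system is enough. The determinant is matched by a diagonal system, and the remaining part by factors of determinant one.

\subsection{Building blocks}

Fix $S\in\mathbb R^{k\times k}$, $k\ge1$, and let $\pi(s)=\det(sI-S)$ and $\chi=\pi\pi^\sim$. The polynomial $\chi$ is even and has degree $2k$. Let $\Sigma$ be the set of its roots in the closed right half plane. Two functions are congruent modulo a polynomial \emph{on $\Sigma$} if, at each point of $\Sigma$, their difference vanishes at least to the order of that polynomial.

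\begin{lemma}\label{lem:det}
For every real monic Hurwitz polynomial $q_1$ of even degree, there is a real monic Hurwitz polynomial $q_2$ of even degree at most $4k+2$ such that $q_2^\sim/q_2\equiv q_1^\sim/q_1$ modulo $\chi^2$ on $\Sigma$.
\end{lemma}
\begin{proof}
Suppose that $\deg q_1\ge4k+4$, and consider $q_1+\tau\chi^2$ for $\tau\ge0$. The sum of its roots and the sum of their squares do not depend on $\tau$. While the polynomial is Hurwitz, the first sum bounds the real parts of the roots, and the second then bounds their imaginary parts. The coefficients are unbounded in $\tau$, so there is a first $\tau$ at which the polynomial is not Hurwitz.

For this $\tau$, it is positive at $0$ and equals $q_1\ne0$ on $\Sigma$. It therefore factors as $e\tilde q$, where $\tilde q$ is Hurwitz and $e$ is even, non-constant and non-zero on $\Sigma$. Since $e^\sim=e$, we have $\tilde q^\sim/\tilde q\equiv q_1^\sim/q_1$ modulo $\chi^2$ on $\Sigma$. Repeat with $\tilde q$ in place of $q_1$.
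\end{proof}

A \emph{shear} is a matrix of the form
\[
N_+(Z)=\begin{bmatrix}I&Z\\0&I\end{bmatrix}\quad\text{or}\quad N_-(Z)=\begin{bmatrix}I&0\\Z&I\end{bmatrix},\qquad Z=Z^\sim .
\]
It satisfies $NJN^\sim=J$. We use the following known fact \cite{VSS}: over a commutative semilocal ring, every square matrix of determinant one is a product of four unitriangular matrices, each upper or lower.

\begin{lemma}\label{lem:shears}
Let $U$ be a matrix over $\mathcal R=\mathbb R[s]/(\chi)$ with $UJU^\sim=J$ and $\det U=1$. Then $U$ is, modulo $\chi$, a product of at most $81$ real polynomial shears.
\end{lemma}
\begin{proof}
A matrix $Z=Z^\sim$ over $\mathcal R$ lifts, by averaging, to a polynomial with the same symmetry. So we may work in $\mathcal R$.

Apply Lemma \ref{lem:generic} to $[I\ \ 0]$ and to the values of $[U_{11}\ \ U_{12}]$ at the roots of $\chi$, selecting the first $m$ columns. Then $Z_0=T_{21}T_{11}^{-1}$ is symmetric, and $G=U_{11}+U_{12}Z_0$ is invertible over $\mathcal R$. Block elimination and the identities $UJU^\sim=U^\sim JU=J$ give
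\[
UN_-(Z_0)=N_-(Z_1)\diag\big(G,(G^\sim)^{-1}\big)N_+(Z_2)
\]
with $Z_i=Z_i^\sim$. As $\det U=1$, the element $d=\det G$ satisfies $d=d^\sim$.

Write $G=\diag(d,1,\dots,1)G_1G_2G_3G_4$ with unitriangular $G_i$, and let $\Lambda=\diag(1,2,\dots,m)$. The differences of the diagonal entries of $\Lambda$ are units, so $G_i\Lambda=V\Lambda V^{-1}$ for a unitriangular $V$. Hence
\[
G_i=(V\Lambda V^\sim)(VV^\sim)^{-1}\Lambda^{-1},
\]
and $G$ is a product of $13$ invertible matrices $H=H^\sim$. For such $H$, put $W(H)=N_+(H)N_-(-H^{-1})N_+(H)$. Then $\diag(H,H^{-1})=W(H)W(-I)$. The total number of shears is $13\cdot6+3=81$.
\end{proof}

\begin{lemma}\label{lem:stableshear}
Let $K\in\mathbb R^{k\times2m}$ and let $N$ be a real polynomial shear. There are stable normalized systems $\Psi_\epsilon$ with at most $k+1$ modes and no eigenvalue at a root of $\chi$, which converge uniformly near these roots, as $\epsilon\downarrow0$, to a rational shear $\Psi_0$ with $K\bullet\Psi_0=K\bullet N$.
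\end{lemma}
\begin{proof}
Let $N=N_+(Z)$ and $K=[K_1\ \ K_2]$, so that $K\bullet N=[K_1\ \ K_2+K_1\bullet Z]$. The case $N_-$ is the same with $K_1$ and $K_2$ exchanged. If $K_1=0$, take $\Psi_\epsilon=I$. Otherwise, let $(S_0,K_0)$ be the restriction of $(S,K_1)$ to its controllable subspace. If its dimension is odd, adjoin one state with a new real eigenvalue and a non-zero input row. The pair is now controllable, of even dimension $k'\le k+1$.

Fix $\omega_0>0$ with $\chi(\imath\omega_0)\ne0$. By pole placement, choose $F=F_\epsilon$, continuous in $\epsilon\ge0$, so that the eigenvalues of $A_0=S_0+K_0F$ are $-\epsilon\pm\imath\omega_0$. Put
\begin{equation}\label{eq:Pi}
\Pi(s)=I+F(sI-A_0)^{-1}K_0 .
\end{equation}
The equation $S_0X-XA_0=K_0F$ is solved by $X=-I$. Thus $K_0\bullet\Pi=0$ with respect to $S_0$, and hence $K_1\bullet\Pi=0$ with respect to $S$.

Let $Q$ be the polynomial part of $\Pi^{-1}Z(\Pi^\sim)^{-1}$, and put $Z_\epsilon=Z-\Pi Q\Pi^\sim$. This function is strictly proper and satisfies $Z_\epsilon=Z_\epsilon^\sim$ and $K_1\bullet Z_\epsilon=K_1\bullet Z$. It converges to $Z_0$ near the roots of $\chi$.

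It remains to cancel the unstable poles of $\Pi^\sim$. For small $\epsilon>0$, the matrices $A_0$ and $S_0$ have no common eigenvalue, so $(F,A_0)$ is observable. Let $W>0$ solve $A_0^\top W+WA_0+F^\top F=0$, and put $V=I-F(sI-A_0)^{-1}W^{-1}F^\top$. The Lyapunov equation gives
\[
V^\sim V=I,\qquad (sI+A_0^\top)^{-1}F^\top V=W(sI-A_0)^{-1}W^{-1}F^\top .
\]
So $\Pi^\sim V$ has poles only at $-\epsilon\pm\imath\omega_0$, and the same is true of $\Psi_\epsilon=N_+(Z_\epsilon)\diag(V,V)$. Since $\det\Psi_\epsilon=(\det V)^2$, Lemma \ref{lem:facts}(ii) gives a stable normalized realization with at most $k'$ modes.

Finally, the inner function $V$ is a product of at most $k'$ Blaschke--Potapov factors $I-2\epsilon P/(s+\epsilon\mp\imath\omega_0)$, each $P$ being an orthogonal projection. Hence $V\to I$ uniformly near the roots of $\chi$.
\end{proof}

\subsection{Stability preserving model reduction}

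\begin{theorem}\label{thm:general}
Let $\Phi$ be a stable normalized system, and let $(S,L)$ be a real controllable pair of size $k$ with $\spec S\cap\spec A=\emptyset$. There is a stable normalized system $\Phi_r$ with at most $167(k+1)$ modes and no eigenvalue in $\spec S$ such that $L\bullet\Phi_r=L\bullet\Phi$.

In particular, for a stable physically realizable system, any $k$ conditions \eqref{eq:left}, or any $k$ conditions \eqref{eq:right}, that are closed under conjugation and have $\sigma_i\notin\spec A$ are satisfied by a stable model with at most $167(k+1)$ modes.
\end{theorem}
\begin{proof}
The second statement follows from the first, since removing redundant directions at each point leaves a controllable pair. Let $R=L\bullet\Phi$ and $q=\det(sI-A)$. We may assume that $n\ge2k$, as otherwise $\Phi_r=\Phi$ will do. All local choices below are made compatibly with conjugation.

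\emph{Step 1: limiting the orders of the zeros.} Let $\Sigma_0$ be the set of $\sigma\in\Sigma$ with $\det\Phi(\sigma)=0$, that is, with $q(-\sigma)=0$. Such a point has $\Re\sigma>0$ and $-\sigma\notin\spec S$. Hence $\chi$ and $\pi$ vanish at $\sigma$ to the same order $k_\sigma$.

Define $\Pi$ as in \eqref{eq:Pi} for the pair $(S,L)$, with $F$ such that no root of $\chi$ is an eigenvalue of $S+LF$. Then $L\bullet\Pi=0$ and $\det\Pi=\pi/\det(sI-S-LF)$. For real $t$, put $G=\Phi+t\Pi$ near $\Sigma_0$, and $G=\Phi$ near the roots of $\chi$ outside $\pm\Sigma_0$. Then $L\bullet G=R$. The Taylor coefficient of order $k_\sigma$ of $\det G$ at $\sigma\in\Sigma_0$ is a polynomial in $t$ with a non-zero coefficient of $t^{2m}$. So, for all small $t\ne0$, the order of $\det G$ at $\sigma$ is at most $k_\sigma$.

\emph{Step 2: matching the determinant.} Put $\hat q=(q\det G)^\sim$ near $-\Sigma_0$, and $\hat q=q$ near the other roots of $\chi$. For $t=0$, we have $\hat q=q$ near every root. For small $\delta>0$, define a real polynomial $q_1$ by
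\[
q_1(s)(1+\delta s)^{6k+2}\equiv\hat q(s)\pmod{\chi^2},\qquad \deg(q_1-q)<4k .
\]
It is monic of degree $2n$ and tends to $q$ as $t,\delta\to0$. Fix $t\neq0$ and $\delta$ so small that Step 1 applies, $q_1$ is Hurwitz and $\chi(1/\delta)\neq0$. Take $q_2$ from Lemma \ref{lem:det}, and let $p=q_2\cdot(s+1/\delta)^{6k+2}$. Then $p$ is Hurwitz, $\deg p\le10k+4$, and
\begin{equation}\label{eq:detmatch}
p^\sim/p\equiv\det G\quad\text{modulo }\chi^2\text{ on }\Sigma .
\end{equation}
In particular, $q_2^\sim$ and $\det G$ have the same order at each point of $\Sigma_0$, and $p$ vanishes at no root of $\chi$ outside $-\Sigma_0$.

\emph{Step 3: a diagonal middle stage.} Near $\sigma\in\Sigma_0$, take a local Smith factorization
\[
G=E_1\diag\big((s-\sigma)^{\alpha_1(\sigma)},\dots,(s-\sigma)^{\alpha_{2m}(\sigma)}\big)W,
\]
where $E_1$ and $W$ are analytic and invertible and $\det E_1=1$. Define $E_1$ near $-\sigma$ by $E_1JE_1^\sim=J$, and put $E_1=I$ near the other roots of $\chi$.

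Let $K=L\bullet E_1$. The pair $(S,K)$ is controllable because $L=K\bullet E_1^{-1}$. Let $\mathcal C_j$ be the smallest $S$-invariant subspace containing the first $j$ columns of $K$, and let $n_j=\dim(\mathcal C_j/\mathcal C_{j-1})$. Then $\sum_jn_j=k$.

Write $j'=j\pm m$ for the quadrature conjugate to $j$. Factor $q_2=\prod_{j=1}^{2m}\hat p_j$ into real monic polynomials such that $\hat p_{j'}^\sim$ has order $\alpha_j(\sigma)$ at each $\sigma\in\Sigma_0$. Multiply $\hat p_j$ and $\hat p_{j'}$ by powers of $s+1/\delta$ until both have degree $\deg\hat p_j+\deg\hat p_{j'}+n_j+n_{j'}$. This uses $\deg q_2+2k\le6k+2$ factors. An even number remain, and we share them equally within one pair. We obtain $p=\prod_jp_j$ with $d_j:=\deg p_j=\deg p_{j'}\ge n_j$. Set
\[
\Delta=\diag\big((-1)^{d_j}p_{j'}^\sim/p_j\big)_{j=1}^{2m}.
\]
By Lemma \ref{lem:facts}(ii), $\Delta$ is a stable normalized system with at most $5k+2$ modes. It has $\det\Delta=p^\sim/p$ and no eigenvalue in $\spec S$.

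Thus $\Delta$ matches a data set $(S,K,K',\Theta)$ with $K'=K\bullet\Delta$. Its minimal realization is the direct sum of those of its entries. So the range of the corresponding $X$ contains $f(S)p_j(S)^{-1}Ke_j$ for every polynomial $f$ with $\deg f<d_j$. These vectors span $\mathcal C_j$ modulo $\mathcal C_{j-1}$, because $p_j(S)^{-1}Ke_j$ is cyclic in the quotient. Hence $X$ has full row rank.

\emph{Step 4: the outer stages.} Put $E_2=\Delta^{-1}E_1^{-1}G$ near the roots of $\chi$ outside $-\Sigma_0$. It is analytic and invertible at $\Sigma_0$ by the choice of the $p_j$. Outside $\pm\Sigma_0$ it equals $\Delta^{-1}\Phi$, which is analytic there and satisfies $E_2JE_2^\sim=J$. Use this identity to define $E_2$ near $-\Sigma_0$. By \eqref{eq:detmatch} and Step 1, $\det E_2\equiv1$ modulo $\chi$ on $\Sigma$, and by reflection at all roots of $\chi$.

By Hermite interpolation, $E_1$ and $E_2$ define matrices over $\mathcal R$ to which Lemma \ref{lem:shears} applies. Also $K'\bullet E_2=L\bullet G=R$. Apply Lemma \ref{lem:stableshear} to their shear factors one after another, starting from $L$ for $E_1$ and from $K'$ for $E_2$. This gives stable cascades $\Psi_{1,\epsilon}$ and $\Psi_{2,\epsilon}$, each with at most $81(k+1)$ modes, such that
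\[
K_\epsilon:=L\bullet\Psi_{1,\epsilon}\to K,\qquad K'_\epsilon:=R\bullet\Psi_{2,\epsilon}^{-1}\to K' .
\]

\emph{Step 5: exact interpolation.} The systems $\Phi$, $\Psi_{1,\epsilon}$ and $\Psi_{2,\epsilon}$ provide skew-symmetric solutions of \eqref{eq:lyap} for the pairs $(L,R)$, $(L,K_\epsilon)$ and $(K'_\epsilon,R)$. By subtraction, there is one for $(K_\epsilon,K'_\epsilon)$. A linear map is open onto its range, so these solutions $\Theta_\epsilon$ can be chosen to converge to $\Theta$.

By Lemma \ref{lem:open}(i), for small $\epsilon$ the data set $(S,K_\epsilon,K'_\epsilon,\Theta_\epsilon)$ is matched by a system $\Delta_\epsilon$ close to $\Delta$. This system is stable and has no eigenvalue in $\spec S$. The cascade $\Phi_r=\Psi_{1,\epsilon}\Delta_\epsilon\Psi_{2,\epsilon}$ satisfies $L\bullet\Phi_r=R$ and has at most $162(k+1)+5k+2$ modes.
\end{proof}

We have not tried to optimize the constant $167$. By Theorem \ref{thm:sharp}(ii), no bound smaller than $k+1$ is possible, so the linear growth in $k$ is optimal.

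\section{Conclusion}\label{sec:conclusion}

We have shown that tangential interpolation, physical realizability and asymptotic stability can be achieved together without adding fields. For left conditions at distinct points of the closed right half plane, the worst-case order is exactly $\kappa+1$. Compared with symplectic projection, stability thus costs at most one mode on the imaginary axis, and about twice the order in the worst case in the open half plane. For stable systems and arbitrary one-sided data, the order is linear in the number of conditions and independent of the numbers of modes and fields of the original system. The best constant in this general case remains open, as does the order required when a bound on the approximation error is also imposed.

\end{document}
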